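\documentclass[reqno]{amsart}
\usepackage{amsfonts,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=red]{hyperref}

\renewcommand{\P}{{\mathbf P}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\hE}{\widehat{\mathcal E}}
\newcommand{\hpi}{\hat{\pi}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\title[Estimating the Spectral Gap by a Rayleigh Quotient]
{Estimating the Spectral Gap of a Reversible Markov Chain\\
by an Empirical Rayleigh Quotient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  A reversible Markov chain on $n$ states, with spectral gap $\gamma$
  and smallest stationary probability $\pi_\star$, is observed along one
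  trajectory.  Levin and Peres \cite{LP} proved that
  $\frac{1}{\pi_\star\gamma\ep^2}$ steps, times logarithmic factors,
  determine $\gamma$ to relative error $\ep$.  Their proof applies an
  additive error bound of Hsu, Kontorovich, and Szepesv\'ari \cite{HKS}
  at a sequence of time scales.  We give a short direct proof, in which
  the estimator is the minimum of the empirical Rayleigh quotient.  Beyond
  basic facts on Markov chains, the argument uses only the
  Golden--Thompson inequality.  It also saves a logarithm:
  $O\bigl(\frac{\log(n/\delta)}{\pi_\star\gamma\ep^2}\bigr)$ steps give
  confidence $1-\delta$, from any starting state.
\end{abstract}
\maketitle

\section{Introduction}

Let $P$ be the transition matrix of an ergodic reversible Markov chain
$\{X_s\}$ on $n \geq 2$ states.  Write $\pi$ for its stationary
distribution, $\pi_\star = \min_x \pi(x)$, and
$1 = \lambda_1 > \lambda_2 \geq \dots \geq \lambda_n$ for its
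eigenvalues.  The \emph{spectral gap} is $\gamma = 1 - \lambda_2$; see
\cite{LPW} for its basic properties and its relation to the mixing time.
The law of $X_0$ is arbitrary throughout.

How long must we watch the chain in order to learn $\gamma$, if $P$ is
unknown?  Hsu, Kontorovich, and Szepesv\'ari \cite{HKS} bounded the
additive error made by using the gap of the symmetrized empirical
transition matrix.\footnote{The papers \cite{HKS,HKLPSW} concern the
absolute spectral gap.  This equals $\gamma$ when $P$ is positive
definite, which is assumed in \cite{LP}.  We do not need that assumption,
and we treat the absolute gap in Remark~\ref{Rmk:abs}.}
Their proof combines a Bernstein inequality for Markov chains, a blocking
argument, tail bounds for sums of independent matrices, and eigenvalue
perturbation.  Ignoring logarithms, it gives relative error $\ep$ after
$\frac{1}{\pi_\star\gamma^3\ep^2}$ steps.  Levin and Peres
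\cite[Theorem~1]{LP} reduced this to $\frac{1}{\pi_\star\gamma\ep^2}$.
They apply the bound of \cite{HKS} to the chains $\{X_{as}\}$ for
$a = 1,2,4,\dots$, use the data to select an $a$ of order $1/\gamma$, and
convert the estimated gap of $P^a$ into an estimate of $\gamma$.  The same
route is taken in the joint paper \cite{HKLPSW}, and Wolfer and
Kontorovich \cite{WK} adapt it to non-reversible chains.

Here we prove the theorem of Levin and Peres directly, with no additive
bound and no change of time scale.  For a probability vector $\mu$ and a
real function $f$ on the state space, put
\[
  \cE_\mu(f) = \frac12 \sum_{x,y} \mu(x) P(x,y) \bigl(f(x)-f(y)\bigr)^2\,,
  \qquad
  \Var_\mu(f) = \min_{c \in \mathbb{R}} \sum_x \mu(x)\bigl(f(x)-c\bigr)^2\,.
\]
Recall from \cite[Chapter 13]{LPW} that
$\cE_\pi(f) = \langle f, (I-P)f\rangle_\pi$ and
\begin{equation} \label{Eq:Rayleigh}
  \gamma = \min_{f \text{ non-constant}} \frac{\cE_\pi(f)}{\Var_\pi(f)} \,.
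\end{equation}
We replace the numerator and the denominator by averages along the path.
Let
\[
  \hpi(x) = \frac1t \sum_{s=0}^{t-1} \mathbf{1}\{X_s = x\}\,,
  \qquad
  \hE(f) = \frac{1}{2t} \sum_{s=0}^{t-1} \bigl(f(X_s)-f(X_{s+1})\bigr)^2\,,
\]
and define
\begin{equation} \label{Eq:Est}
  \tilde\gamma = \inf\Biggl\{ \frac{\hE(f)}{\Var_{\hpi}(f)} \;:\;
  \Var_{\hpi}(f) > 0 \Biggr\} \,.
\end{equation}
(If $\hpi$ is a point mass, set $\tilde\gamma = 0$.)  This is a function
of $\{X_s\}_{s=0}^t$ alone.  Apart from the treatment of the two ends of
the path, it is the spectral gap of the symmetrized empirical matrix of
\cite{HKS}.

\begin{thm} \label{Thm:main}
  Let $\ep,\delta \in (0,1)$ and ${\mathcal L} = 576 \log(8n/\delta)$.
  For every $t \geq \frac{1}{\pi_\star\gamma\ep^2}{\mathcal L}$, the
  estimator \eqref{Eq:Est} satisfies
  \[
    \P\Bigl( \Bigl|\frac{\tilde\gamma}{\gamma} - 1\Bigr| < \ep \Bigr)
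    \geq 1-\delta \,.
  \]
\end{thm}

This is Theorem~1 of \cite{LP}, with a single logarithm in place of the
product of two that defines ${\mathcal L}$ there.

The idea of the proof is that, whatever $f$ is, one step of the chain
contributes at most $\cE_\pi(f)/(\pi_\star\gamma t)$ to $\hE(f)$.  The
noise in $\hE(f)$ therefore scales with $\cE_\pi(f)$, and errors are
relative from the start.  One supermartingale shows that $\hpi$ is close
to $\pi$, and a second shows that $\hE$ is close to $\cE_{\hpi}$.

Each of the techniques has a precedent.  Measuring a sampled edge against
the full Dirichlet form is the idea behind the graph sparsifiers of
Spielman and Srivastava \cite{SS}, whose edges are drawn independently.
Lemma~\ref{Lem:visits} is a form of the blanket time bound of Winkler and
Zuckerman \cite{WZ}.  Our proof of it uses the Poisson equation, as Glynn
and Ormoneit do in \cite{GO}, and the ratio $P\phi/\phi$ of Donsker and
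Varadhan \cite{DV}.  Lemma~\ref{Lem:steps} is proved by the trace
exponential method of Ahlswede and Winter \cite{AW}, in the martingale
form due to Oliveira \cite{O}; see also Tropp \cite{T}.  We prove both
lemmas in full.

\section{Proof of Theorem \ref{Thm:main}}

The one result we quote is the Golden--Thompson inequality; a proof is in
\cite[Section IX.3]{B}.

\begin{thm}[Golden \cite{G}, Thompson \cite{Th}] \label{Thm:GT}
  If $H$ and $Z$ are real symmetric matrices of the same size, then
  $\tr e^{H+Z} \leq \tr(e^H e^Z)$.
\end{thm}

Set $R = \frac{2}{\pi_\star\gamma}$.  Let $f$ have mean $m$ under $\pi$.
For states $x \neq y$, \eqref{Eq:Rayleigh} gives
\begin{equation} \label{Eq:R}
  \bigl(f(x)-f(y)\bigr)^2
  \leq 2\bigl(f(x)-m\bigr)^2 + 2\bigl(f(y)-m\bigr)^2
  \leq \frac{2}{\pi_\star}\Var_\pi(f)
  \leq R\,\cE_\pi(f) \,.
\end{equation}
We will deduce the following from \eqref{Eq:R}.

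\begin{prop} \label{Prop:forms}
  Let $t \geq 1$ and $0 < \eta \leq 1/2$.  With probability at least
  $1 - 8n e^{-\eta^2 t/(8R)}$, every function $f$ satisfies
  \[
    \bigl|\Var_{\hpi}(f) - \Var_\pi(f)\bigr| \leq \eta \Var_\pi(f)
    \quad\text{and}\quad
    \bigl|\hE(f) - \cE_\pi(f)\bigr| \leq 4\eta\,\cE_\pi(f) \,.
  \]
\end{prop}

In the next two lemmas, $t$ and $\eta$ are as in the proposition.

\begin{lem} \label{Lem:visits}
  For each state $x$, we have
  $\P\bigl(|\hpi(x) - \pi(x)| > \eta\,\pi(x)\bigr) \leq 6e^{-\eta^2 t/(8R)}$.
\end{lem}

\begin{proof}
Let $h(y)$ be the expected time to hit $x$ from $y$, with $h(x) = 0$, and
let $g = Ph - h$.  Conditioning on the first step shows that $g(y) = -1$
for $y \neq x$.  Since $g$ has mean zero under $\pi$, it follows that
\[
  g = \frac{\mathbf{1}_x}{\pi(x)} - 1 \,, \qquad gh = -h \,.
\]
Thus $\cE_\pi(h) = -\langle h,g\rangle_\pi = \sum_y \pi(y)h(y) \leq \max h$.
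By \eqref{Eq:R}, $(\max h)^2 \leq R \max h$, so $0 \leq h \leq R$.

Take $\theta = \pm\eta/(4R)$ and $\phi = 1 + \theta h$, so that
$1/2 \leq \phi \leq 3/2$.  Using $1/\phi = 1 - \theta h/\phi$ and
$gh = -h$, we find
\[
  \frac{P\phi}{\phi} = 1 + \frac{\theta g}{\phi}
  = 1 + \theta g + \frac{\theta^2 h}{\phi}
  \leq e^{\theta g + 2\theta^2 R} \,.
\]
With $S_s = \sum_{r<s} g(X_r)$, this says that
$\phi(X_s)\,e^{-\theta S_s - 2\theta^2 R s}$ is a supermartingale.
Therefore $\E e^{-\theta S_t} \leq 3e^{2\theta^2 R t}$.  Markov's
inequality, applied for both signs of $\theta$, yields
\[
  \P(|S_t| > \eta t) \leq 6 e^{2\theta^2 R t - |\theta|\eta t}
  = 6e^{-\eta^2 t/(8R)} \,.
\]
This is the assertion, because $S_t/t = \hpi(x)/\pi(x) - 1$.
\end{proof}

\begin{lem} \label{Lem:steps}
  With probability at least $1 - 2n e^{-2\eta^2 t/R}$, every function $f$
  satisfies
  \[
    \bigl|\hE(f) - \cE_{\hpi}(f)\bigr|
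    \leq \eta\bigl(\cE_{\hpi}(f) + \cE_\pi(f)\bigr) \,.
  \]
\end{lem}

\begin{proof}
Adding a constant to $f$ changes none of these forms, so we work on the
space of functions with mean zero under $\pi$.  There $\cE_\pi$ is
positive definite.  Fix a basis in which it has the identity matrix $I$,
and represent every quadratic form by its symmetric matrix in this basis.
Write $\preceq$ for the positive semidefinite order, and $\E_s$ for
expectation given $X_0,\dots,X_s$.

Let $B_s$ be the matrix of the form
$f \mapsto \bigl(f(X_s)-f(X_{s+1})\bigr)^2/R$, and let $A_s = \E_s B_s$.
By \eqref{Eq:R}, $0 \preceq B_s \preceq I$, and so $0 \preceq A_s \preceq I$.
For $\theta = \pm\eta$, define
\[
  Z_s = \theta(B_s - A_s) - \theta^2 A_s\,, \qquad H_s = \sum_{r<s} Z_r \,.
\]
Then $\|Z_s\| \leq \eta + \eta^2 \leq 1$.  The cross terms in $Z_s^2$ have
conditional mean zero, and $B_s^2 \preceq B_s$, so
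\[
  \E_s Z_s^2 = \theta^2\bigl(\E_s B_s^2 - A_s^2\bigr) + \theta^4 A_s^2
  \preceq \theta^2 \E_s B_s^2 \preceq \theta^2 A_s = -\E_s Z_s \,.
\]
As $e^z \leq 1 + z + z^2$ on $[-1,1]$, we obtain $\E_s e^{Z_s} \preceq I$.
Theorem~\ref{Thm:GT} now gives
\[
  \E_s \tr e^{H_{s+1}} \leq \tr\bigl(e^{H_s}\,\E_s e^{Z_s}\bigr)
  \leq \tr e^{H_s} \,.
\]
Hence $\E \tr e^{H_t} \leq \tr I = n-1$.  By Markov's inequality, the
probability that $H_t$ has an eigenvalue larger than $2\eta^2 t/R$ is at
most $n e^{-2\eta^2 t/R}$.

The sums $\sum_{s<t} B_s$ and $\sum_{s<t} A_s$ are the matrices of
$(2t/R)\hE$ and $(2t/R)\cE_{\hpi}$.  So the inequality
$H_t \preceq (2\eta^2 t/R) I$ reads
\[
  \theta\bigl(\hE(f) - \cE_{\hpi}(f)\bigr) - \eta^2 \cE_{\hpi}(f)
  \leq \eta^2 \cE_\pi(f) \qquad \text{for all } f \,.
\]
Use both signs of $\theta$ and divide by $\eta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:forms}]
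By a union bound, with probability at least $1 - 8n e^{-\eta^2 t/(8R)}$
the conclusion of Lemma~\ref{Lem:steps} holds and
$(1-\eta)\pi \leq \hpi \leq (1+\eta)\pi$.  Insert these bounds on $\hpi$
into the definitions of $\Var_{\hpi}$ and $\cE_{\hpi}$.  This gives the
first inequality of the proposition, as well as
$|\cE_{\hpi}(f) - \cE_\pi(f)| \leq \eta\,\cE_\pi(f)$.  Consequently,
\[
  \bigl|\hE(f) - \cE_\pi(f)\bigr|
  \leq \eta(2+\eta)\,\cE_\pi(f) + \eta\,\cE_\pi(f)
  \leq 4\eta\,\cE_\pi(f) \,. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:main}]
Take $\eta = \ep/6$.  Then
$\eta^2 t/(8R) = \pi_\star\gamma\ep^2 t/576 \geq \log(8n/\delta)$, so the
event in Proposition~\ref{Prop:forms} has probability at least $1-\delta$.
On this event, $\Var_{\hpi}(f) > 0$ exactly when $f$ is non-constant.
Comparing the quotients in \eqref{Eq:Rayleigh} and \eqref{Eq:Est} for each
such $f$, we get
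\[
  \frac{1-4\eta}{1+\eta} \leq \frac{\tilde\gamma}{\gamma}
  \leq \frac{1+4\eta}{1-\eta} \,.
\]
Since $\eta < 1/6$, we conclude that
$|\tilde\gamma/\gamma - 1| \leq 5\eta/(1-\eta) < \ep$.
\end{proof}

\begin{rmk} \label{Rmk:commute}
The only property of $R$ used in Proposition~\ref{Prop:forms} is that
$(f(x)-f(y))^2 \leq R\,\cE_\pi(f)$ for all $f,x,y$.  The least such
constant is the largest expected commute time $t_{\rm comm}$ between two
states \cite[Chapter 3]{AF}.  So the conclusion of
Theorem~\ref{Thm:main} already holds for
$t \geq 288\,t_{\rm comm}\,\ep^{-2}\log(8n/\delta)$.  For the lazy walk on
the $n$-cycle, $t_{\rm comm}$ has order $n^2$, whereas
$\frac{1}{\pi_\star\gamma}$ has order $n^3$.
\end{rmk}

\begin{rmk} \label{Rmk:abs}
The same argument estimates the absolute gap
$\gamma_\star = \min\{\gamma, 1+\lambda_n\}$.  Define $\cE^+_\mu$ and
$\hE^+$ with $f(x)+f(y)$ in place of $f(x)-f(y)$.  Then
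$\cE^+_\pi(f) = \langle f,(I+P)f\rangle_\pi$, so
\[
  1+\lambda_n = \min_{f \neq 0} \frac{\cE^+_\pi(f)}{\langle f,f\rangle_\pi}\,,
  \qquad
  \bigl(f(x)+f(y)\bigr)^2 \leq \frac{4}{\pi_\star\gamma_\star}\,\cE_\pi^+(f)\,.
\]
The proof of Lemma~\ref{Lem:steps} applies to these forms on the space of
all functions, with $\frac{4}{\pi_\star\gamma_\star}$ in place of $R$.
Add this event to the union bound.  If
$t \geq \frac{576\log(10n/\delta)}{\pi_\star\gamma_\star\ep^2}$, then with
probability at least $1-\delta$ the quantities $\tilde\gamma$ and
$\inf_f \hE^+(f)/\langle f,f\rangle_{\hpi}$ estimate $\gamma$ and
$1+\lambda_n$ to relative error $\ep$, and their minimum does the same for
$\gamma_\star$.  For small fixed $\ep$ and $\delta$, and chains with
$\pi_\star \geq 1/(2n)$, this matches the lower bound of order
$(n\log n)/\gamma_\star$ in \cite{HKS} up to a constant factor.
\end{rmk}

\begin{thebibliography}{99}

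\bibitem{AW}
R.~Ahlswede and A.~Winter.
Strong converse for identification via quantum channels.
\emph{IEEE Trans. Inform. Theory}, 48:569--579, 2002.

\bibitem{AF}
D.~Aldous and J.~A. Fill.
\emph{Reversible Markov Chains and Random Walks on Graphs}.
Unfinished monograph, 2002; recompiled 2014.

\bibitem{B}
R.~Bhatia.
\emph{Matrix Analysis}.
Graduate Texts in Mathematics 169. Springer, 1997.

\bibitem{DV}
M.~D. Donsker and S.~R.~S. Varadhan.
Asymptotic evaluation of certain Markov process expectations for large
time, I.
\emph{Comm. Pure Appl. Math.}, 28:1--47, 1975.

\bibitem{GO}
P.~W. Glynn and D.~Ormoneit.
Hoeffding's inequality for uniformly ergodic Markov chains.
\emph{Statist. Probab. Lett.}, 56:143--146, 2002.

\bibitem{G}
S.~Golden.
Lower bounds for the Helmholtz function.
\emph{Phys. Rev.}, 137:B1127--B1128, 1965.

\bibitem{HKLPSW}
D.~Hsu, A.~Kontorovich, D.~A. Levin, Y.~Peres, C.~Szepesv\'ari, and
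G.~Wolfer.
Mixing time estimation in reversible Markov chains from a single sample
path.
\emph{Ann. Appl. Probab.}, 29:2439--2480, 2019.

\bibitem{HKS}
D.~Hsu, A.~Kontorovich, and C.~Szepesv\'ari.
Mixing time estimation in reversible Markov chains from a single sample
path.
In \emph{Advances in Neural Information Processing Systems 28}, 2015.
arXiv:1506.02903.

\bibitem{LP}
D.~A. Levin and Y.~Peres.
Estimating the spectral gap of a reversible Markov chain from a short
trajectory.
arXiv:1612.05330, 2016.

\bibitem{LPW}
D.~A. Levin, Y.~Peres, and E.~L. Wilmer.
\emph{Markov Chains and Mixing Times}.
American Mathematical Society, 2009.

\bibitem{O}
R.~I. Oliveira.
Concentration of the adjacency matrix and of the Laplacian in random
graphs with independent edges.
arXiv:0911.0600, 2009.

\bibitem{SS}
D.~A. Spielman and N.~Srivastava.
Graph sparsification by effective resistances.
\emph{SIAM J. Comput.}, 40:1913--1926, 2011.

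\bibitem{Th}
C.~J. Thompson.
Inequality with applications in statistical mechanics.
\emph{J. Math. Phys.}, 6:1812--1813, 1965.

\bibitem{T}
J.~A. Tropp.
Freedman's inequality for matrix martingales.
\emph{Electron. Commun. Probab.}, 16:262--270, 2011.

\bibitem{WZ}
P.~Winkler and D.~Zuckerman.
Multiple cover time.
\emph{Random Structures Algorithms}, 9:403--411, 1996.

\bibitem{WK}
G.~Wolfer and A.~Kontorovich.
Improved estimation of relaxation time in nonreversible Markov chains.
\emph{Ann. Appl. Probab.}, 34, 2024. arXiv:2209.00175.

\end{thebibliography}

\end{document}
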